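\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\al}{\alpha}
\newcommand{\hal}{\hat{\alpha}}
\newcommand{\hte}{\hat{\theta}}
\newcommand{\bte}{\bar{\theta}}
\newcommand{\mtr}{\mathrm{tr}}

\title{A Short Proof of the Exact Excess Loss of\\
Distributed Sketching on Data Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the exact excess loss formula of Yang, Garner, Shafaei and Lan for distributed ordinary least squares (OLS) regression, in which each worker fits a Gaussian sketch of its own subset of the data and the fits are averaged. The original proof conditions on the label noise, uses eight supporting claims, and imports the mean of an inverse Wishart matrix. We average over the noise first, which leaves one nonnegative term for each worker and data point. Each term is evaluated by one Gram--Schmidt step and one scalar integral. The proof is self-contained and does not need independent sketches, so the formula also holds when all workers share the same sketching matrix.
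\end{abstract}

\section{Introduction}

Distributed sketching replaces a large OLS problem with several small random ones and averages their solutions. Bartan and Pilanci \cite{bartan} found the exact excess loss when every worker takes a Gaussian sketch of all the data. Yang, Garner, Shafaei and Lan \cite{yang} found it when the workers sketch disjoint subsets. Closely related formulas are known for averaging without sketching \cite{sheng} and for sketching without averaging \cite{ahfock,liu,epperly}. The latter are derived from the Wishart distribution.

The only proof we know of the partitioned formula is the one in \cite{yang}, and it is long. It fixes the noise, introduces an auxiliary average of unsketched estimators, proves unbiasedness over the sketches, and evaluates several families of cross terms. The sketching error is taken from \cite{bartan}, together with the inverse Wishart mean. In this paper, we replace all of this with one identity and one claim, both proved in full. The identity writes the loss in terms of the weights that each worker puts on its labels when predicting at each data point. The claim says that sketching multiplies the expected squared norm of every such weight vector by the same constant.

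The ingredients have earlier sources. Averaging over the noise with the sketch fixed is standard \cite{raskutti,liu}, and \cite[Appendix D]{yang} does so for a high probability bound, though not for the exact formula. The statement of our claim is equivalent to a formula of Dobriban and Liu \cite{liu}. Our proof of it uses the usual splitting of a sketch along the column space of the data (see \cite[Lemma 5.1]{epperly}) and the residual formula for a regression coefficient \cite{frisch}. That formula also underlies the negative second moment identity \cite[Lemma A.4]{tao} and the classical law of a diagonal entry of an inverse Wishart matrix. Our contribution is the shorter route: by treating one prediction at a time, in a basis adapted to it, we never have to average a matrix over the sketches.

\section{Preliminaries}

We use the fixed design model and notation of \cite{yang}. The matrix $X = [x_1, \ldots, x_n]^T \in \R^{n \times d}$ and the vector $\al_* \in \R^d$ are deterministic, and the labels are
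\begin{equation}
Y = X \al_* + E, \quad \text{where}\ \ \E[E] = 0 \ \ \text{and}\ \ \E[EE^T] = \sigma^2 I_n.
\end{equation}
Let $n = kp$, and cut $(X,Y)$ into $k$ consecutive subsets $(X_i,Y_i)$ of $p$ rows, with each $X_i$ of rank $d$. Worker $i$ has a matrix $S_i \in \R^{m \times p}$, $m \geq d$, whose entries are i.i.d.\ $N(0,1/m)$. The collection $S = (S_1, \ldots, S_k)$ is independent of $E$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

The loss is $L(\al) = \|X\al - Y\|^2$, and its minimizer is $\hal_* = (X^TX)^{-1}X^TY$. The distributed estimator is
\begin{equation}
\bte = \frac{1}{k} \sum_{i=1}^k \hte_i, \quad \text{where}\ \ \hte_i = \arg\min_{\al \in \R^d} \|S_i X_i \al - S_i Y_i\|^2.
\end{equation}
The rows of $S_iX_i$ are independent nondegenerate Gaussian vectors, so $S_iX_i$ has rank $d$ almost surely. The normal equations then give
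\begin{equation}
\label{eq:Ai}
\hte_i = A_i Y_i, \quad \text{where}\ \ A_i = (X_i^T S_i^T S_i X_i)^{-1} X_i^T S_i^T S_i \ \ \text{satisfies}\ \ A_i X_i = I_d.
\end{equation}

\subsection{Subset Divergence Measure}

Let $\ell_i(x) = x^T (X_i^TX_i)^{-1} x$ be the leverage of a point $x$ relative to subset $i$. The divergence measure of \cite{yang} is
\begin{equation}
\label{eq:D}
D = \frac{1}{k^2} \sum_{i,j=1}^k \mtr[(X_j^TX_j)(X_i^TX_i)^{-1}]
= \frac{1}{k^2} \sum_{i=1}^k \sum_{t=1}^n \ell_i(x_t).
\end{equation}
The second form, also noted in \cite[Section 2.1]{yang}, follows from $\sum_j X_j^TX_j = \sum_t x_t x_t^T$.

\section{Main Results}

For comparison, we recall the closest result for a single worker. It is the out-of-sample formula of Dobriban and Liu in our notation, and our proofs do not invoke it.

\begin{theorem}[{\cite[Theorem 2.1]{liu}}]
\label{thm:prior}
If $k = 1$ and $m > d+1$, then for every $x \in \R^d$,
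\begin{equation}
\E_{S,E} \big[(x^T \bte - x^T \al_*)^2\big] = \sigma^2 \Big(1 + \frac{n-d}{m-d-1}\Big)\, x^T (X^TX)^{-1} x.
\end{equation}
\end{theorem}

The result we prove is the main theorem of Yang et al.\ \cite[Theorem 3.3]{yang}.

\begin{theorem}
\label{thm:main}
If $m > d+1$, then
\begin{equation}
\E_{S,E}[L(\bte)] - \E_E[L(\hal_*)] = \frac{\sigma^2}{k} \frac{n-kd}{m-d-1} D + \sigma^2 (D-d).
\end{equation}
\end{theorem}

Three hypotheses of the original statement have been dropped.
\begin{itemize}
\item[(i)] The matrices $S_1, \ldots, S_k$ may depend on one another, and may even be equal. The original proof uses their independence to cancel cross terms \cite[Claim A.4]{yang}.
\item[(ii)] The noise entries need only be uncorrelated with a common variance, rather than i.i.d.
\item[(iii)] The sketch size need not satisfy $m \leq p$.
\end{itemize}

As a by-product, the same argument gives the high probability bound \cite[Theorem 3.5]{yang}.

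\begin{theorem}
\label{thm:hp}
Let $0 < \delta < 1$, $\tau = \sqrt{2\ln(2k/\delta)}$ and $m > (\sqrt{d} + \tau)^2$. Outside a set of sketches of probability at most $\delta$,
\begin{equation}
\E_{E \mid S}[L(\bte)] - \E_E[L(\hal_*)] \leq \sigma^2 (\Gamma D - d),
\quad \text{where}\ \ \Gamma = \Big(\frac{\sqrt{m} + \sqrt{p} + \tau}{\sqrt{m} - \sqrt{d} - \tau}\Big)^2.
\end{equation}
\end{theorem}

\section{Proofs}

\subsection{Theorem \ref{thm:main}}

Let $A \in \R^{d \times n}$ be any fixed matrix with $AX = I_d$. Then $XAY - Y = (XA - I_n)E$ and $\mtr(XA) = d$, so
\begin{equation}
\label{eq:linear}
\E_E[L(AY)] = \sigma^2 \|XA - I_n\|_F^2 = \sigma^2 \big(\|XA\|_F^2 - 2d + n\big).
\end{equation}
This applies to $\hal_*$, for which $XA$ is an orthogonal projection of rank $d$ and $\|XA\|_F^2 = d$. Given $S$, it also applies to $\bte$, with $A = \frac{1}{k}[A_1, \ldots, A_k]$ by (\ref{eq:Ai}). In that case row $t$ of $XA$ is $\frac{1}{k}[x_t^TA_1, \ldots, x_t^TA_k]$. Subtracting the two instances of (\ref{eq:linear}) gives
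\begin{equation}
\label{eq:key}
\E_{E \mid S}[L(\bte)] - \E_E[L(\hal_*)]
= \sigma^2 \Big( \frac{1}{k^2} \sum_{i=1}^k \sum_{t=1}^n \|A_i^T x_t\|^2 - d \Big).
\end{equation}
The term $\|A_i^Tx_t\|^2$ has mean $\big(1 + \frac{p-d}{m-d-1}\big)\ell_i(x_t)$ (Claim \ref{claim:mean}). By (\ref{eq:D}), the mean of (\ref{eq:key}) is therefore
\begin{equation}
\sigma^2 \Big(1 + \frac{p-d}{m-d-1}\Big) D - \sigma^2 d,
\end{equation}
which is the stated formula because $p - d = (n-kd)/k$. \qed

\subsection{Theorem \ref{thm:hp}}

With probability at least $1-\delta$, we have $\|A_i^Tx_t\|^2 \leq \Gamma \ell_i(x_t)$ for all $i$ and $t$ (Claim \ref{claim:tail}). On this event, (\ref{eq:D}) bounds the right side of (\ref{eq:key}) by $\sigma^2(\Gamma D - d)$. \qed

\appendix

\section{Supporting Claim for Theorem \ref{thm:main}}

\begin{claim}
\label{claim:mean}
If $m > d+1$, then for every $i$ and every $x \in \R^d$,
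\begin{equation}
\E_S \|A_i^T x\|^2 = \Big(1 + \frac{p-d}{m-d-1}\Big)\, \ell_i(x).
\end{equation}
\end{claim}

\begin{proof}
By homogeneity, assume $\ell_i(x) = 1$. Then $q_1 = X_i(X_i^TX_i)^{-1}x$ is a unit vector. Extend it to a fixed orthonormal basis $q_1, \ldots, q_p$ of $\R^p$ whose first $d$ vectors span the column space of $X_i$. Let $G = \sqrt{m}\,S_i$. By rotation invariance, the vectors $g_j = Gq_j$ are independent standard Gaussian vectors in $\R^m$. By (\ref{eq:Ai}), the weight vector $w = A_i^Tx$ is
\begin{equation}
w = G^T u, \quad \text{where}\ \ u = GX_i(X_i^TG^TGX_i)^{-1}x \in \mathrm{span}(g_1, \ldots, g_d),
\end{equation}
so its coordinates in this basis are $q_j^Tw = g_j^Tu$.

Since $X_i^Tw = x = X_i^Tq_1$, the first $d$ coordinates of $w$ agree with those of $q_1$. That is,
\begin{equation}
\label{eq:dual}
g_1^Tu = 1 \qquad \text{and} \qquad g_2^Tu = \cdots = g_d^Tu = 0.
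\end{equation}
Let $r$ be the component of $g_1$ orthogonal to $g_2, \ldots, g_d$. Within $\mathrm{span}(g_1, \ldots, g_d)$, the only vectors orthogonal to $g_2, \ldots, g_d$ are the multiples of $r$. As $g_1^Tr = \|r\|^2$, (\ref{eq:dual}) forces
\begin{equation}
\label{eq:u}
u = r/\|r\|^2.
\end{equation}
For $j > d$, the vector $g_j$ is independent of $r$, so the $j$th coordinate of $w$ has second moment $\E\|u\|^2 = \E\|r\|^{-2}$. Adding up all coordinates,
\begin{equation}
\label{eq:w}
\E\|w\|^2 = 1 + (p-d)\, \E\|r\|^{-2}.
\end{equation}

Given $g_2, \ldots, g_d$, the vector $r$ is the projection of $g_1$ onto a fixed subspace of dimension $\nu = m-d+1 > 2$. Hence $\|r\|^2 \sim \chi^2_\nu$, and integration by parts gives
\begin{equation}
\label{eq:chi}
\E\|r\|^{-2}
= \frac{\int_0^\infty s^{\nu/2-2} e^{-s/2}\, ds}{\int_0^\infty s^{\nu/2-1} e^{-s/2}\, ds}
= \frac{1}{\nu-2} = \frac{1}{m-d-1}.
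\end{equation}
Substituting into (\ref{eq:w}) completes the proof.
\end{proof}

\begin{remark}
Any proof of Theorem \ref{thm:main} must evaluate (\ref{eq:chi}) in some form. For $d = k = 1$, equations (\ref{eq:key}) and (\ref{eq:w}) show that the excess loss is $\sigma^2(n-1)\,\E[1/\chi^2_m]$, so this case of the theorem is the integral itself.
\end{remark}

\section{Supporting Claim for Theorem \ref{thm:hp}}

This section is not needed for Theorem \ref{thm:main}. Like \cite{yang}, we use the standard bounds on extreme singular values \cite[Theorem II.13]{davidson}: if $Z \in \R^{a \times b}$ has i.i.d.\ $N(0,1)$ entries, $a \geq b$ and $\tau > 0$, then each of the inequalities
\begin{equation}
\label{eq:sv}
s_{\max}(Z) \leq \sqrt{a} + \sqrt{b} + \tau
\qquad \text{and} \qquad
s_{\min}(Z) \geq \sqrt{a} - \sqrt{b} - \tau
\end{equation}
fails with probability at most $e^{-\tau^2/2}$.

\begin{claim}
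\label{claim:tail}
Under the hypotheses of Theorem \ref{thm:hp}, with probability at least $1-\delta$, we have $\|A_i^Tx\|^2 \leq \Gamma \ell_i(x)$ for all $i$ and all $x \in \R^d$.
\end{claim}

\begin{proof}
Fix $i$, let $G = \sqrt{m}\,S_i$, and let the columns of $U \in \R^{p \times d}$ be a fixed orthonormal basis of the column space of $X_i$. Apply the first bound in (\ref{eq:sv}) to $G$ or $G^T$, and the second to $GU$. Except with probability $2e^{-\tau^2/2} = \delta/k$,
\begin{equation}
s_{\max}(G) \leq \sqrt{m} + \sqrt{p} + \tau
\qquad \text{and} \qquad
s_{\min}(GU) \geq \sqrt{m} - \sqrt{d} - \tau > 0.
\end{equation}
On this event, take any $x$ with $\ell_i(x) = 1$. The derivation of (\ref{eq:u}) only requires $GX_i$ to have rank $d$, so $A_i^Tx = G^Tr/\|r\|^2$. Here $r = Gz$ for some $z \in q_1 + \mathrm{span}(q_2, \ldots, q_d)$. This $z$ lies in the column space of $U$ and has norm at least one, so $\|r\| \geq s_{\min}(GU)$. Therefore $\|A_i^Tx\| \leq s_{\max}(G)/s_{\min}(GU) \leq \sqrt{\Gamma}$. Homogeneity in $x$ and a union bound over $i$ finish the proof.
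\end{proof}

\end{document}
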